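\documentclass{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\title{A Note on the Proof of the Optimal\\ Reverse Pinsker Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binette's optimal reverse Pinsker inequality for $f$-divergences is derived, optimality included, from a single use of convexity. The likelihood ratio is written as a convex combination of three numbers, and averaging the weights gives both the bound and a pair of measures attaining it.
\end{abstract}

\section{Introduction}

The subject of this note is the largest value of an $f$-divergence when the total variation distance $\delta$ and the extreme values $m$ and $M$ of the likelihood ratio are prescribed. Binette \cite{Binette} determined it for every convex $f$, extending the \emph{reverse Pinsker inequalities} for relative entropy of \cite[Theorem 7]{Verdu} and \cite[Theorem 23]{SasonVerdu}. The result has since been applied to privacy mechanisms \cite{Grosse} and to quantum divergences \cite{Lanier}.

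Several arguments are available. Binette conditions on the likelihood ratio lying below or above $1$, and applies a lemma, the Edmundson--Madansky inequality \cite{Madansky}, to each part. Hirche and Tomamichel \cite[Proposition 5.2]{Hirche} reach the upper bound for twice differentiable $f$ through an integral representation (see \cite{Lanier} for the identification of their constant). The theorem is also a form of the older bound of Ben-Tal and Hochman \cite{BenTal} for a random variable with given range, mean and mean absolute deviation, here $[m,M]$, $1$ and $2\delta$. That bound has primal--dual proofs \cite{vanEekelen}, \cite[Proposition 6.4]{Kuhn}, which match a piecewise linear majorant of $f$ with a three-point law. These are the simplest earlier proofs we know, and the closest to ours.

To obtain the full theorem by Binette's method or by duality, one has three things to do: prove the upper bound; produce a three-point candidate and compute that it meets the constraints and the bound; and show that its masses are nonnegative. The last step amounts to a second extremal inequality,
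\begin{equation}\label{eq:feasible}
    \delta \leq \frac{(1-m)(M-1)}{M-m}.
\end{equation}

We replace the three steps by one construction. The likelihood ratio of any admissible pair is a convex combination of $m$, $1$ and $M$, and \emph{the average of the weights is the extremal distribution}. An average of probability vectors is a probability vector, so \eqref{eq:feasible} is not needed. Convexity compares the given pair directly with the new one, so there are no two values to match. No auxiliary lemma, conditioning or duality is used.

The weights themselves are classical. Their two-point version proves the Edmundson--Madansky inequality, as in \cite[Lemma 4]{Binette}, and on a general grid they define the dual quantization of Pag\`es and Wilbertz \cite{Pages}. What we contribute is their use to prove the bound and its optimality at once. The theorem, its two corollaries and the extremal pair are all in \cite{Binette}.

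Section \ref{sec:results} states the results, Section \ref{sec:examples} illustrates them, and Section \ref{sec:proofs} contains the proofs.

\section{Main results}\label{sec:results}

Consider probability measures $P \ll Q$ on an arbitrary measurable space. We write $L = dP/dQ$, $\E$ for expectation under $Q$, and $x_+ = \max\{x,0\}$. Fix a convex $f : [0,\infty) \to (-\infty,\infty]$ with $f(1)=0$, and set
\[
    D_f(P\|Q) = \E[f(L)],
\]
with the usual convention $0\cdot\infty = 0$. The total variation distance is
\[
    D_{TV}(P,Q) = \sup_A |P(A)-Q(A)| = \tfrac12\E|L-1|.
\]
Let $\A(\delta,m,M)$ be the class of pairs $P \ll Q$ for which $D_{TV}(P,Q)=\delta$ and $L$ has essential infimum $m$ and essential supremum $M$ under $Q$.

\begin{theorem}[Binette]\label{thm:main}
Let $\delta, m \geq 0$ and $M<\infty$, and suppose that $\A(\delta,m,M)$ is nonempty. Then
\begin{equation}\label{eq:main}
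    \max_{(P,Q)\in\A(\delta,m,M)} D_f(P\|Q)
    = \delta\left(\frac{f(m)}{1-m}+\frac{f(M)}{M-1}\right).
\end{equation}
\end{theorem}

\begin{remark}
Each of the conditions $\delta=0$, $m=1$ and $M=1$ means that $P=Q$. As in \cite{Binette}, the right side of \eqref{eq:main} is then read as $0$. The function $f$ need not be continuous, and $f(m)$ or $f(M)$ may be infinite.
\end{remark}

Let $\mathcal{B}(m,M)$ be the union of the classes $\A(\delta,m,M)$ over $\delta$, and let $\mathcal{C}(\delta)$ be their union over $0\leq m\leq 1\leq M\leq\infty$. The bounds of \cite{Binette} for these families follow as well. In the first, inequality \eqref{eq:feasible} appears as a by-product of the construction.

\begin{corollary}\label{cor:B}
Let $0\leq m<1<M<\infty$. The class $\A(\delta,m,M)$ is nonempty exactly when $\delta$ is positive and satisfies \eqref{eq:feasible}. Moreover,
\begin{equation}\label{eq:B}
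    \max_{\mathcal{B}(m,M)} D_f(P\|Q) = \frac{(M-1)f(m)+(1-m)f(M)}{M-m}.
\end{equation}
\end{corollary}

The second, which also appears in \cite{SasonVerdu}, allows unbounded likelihood ratios. It is obtained here without the truncation and convergence theorems used in \cite{Binette}.

\begin{corollary}\label{cor:C}
For $0<\delta<1$,
\begin{equation}\label{eq:C}
    \sup_{\mathcal{C}(\delta)} D_f(P\|Q) = \delta\left(f(0)+\lim_{M\to\infty}\frac{f(M)}{M}\right).
\end{equation}
\end{corollary}

\begin{remark}
Nothing is lost at the endpoints: $\mathcal{C}(0)$ contains only pairs with $P=Q$, and $\mathcal{C}(1)$ is empty because $P\ll Q$.
\end{remark}

\section{Examples}\label{sec:examples}

For $\delta>0$, the proof turns every member of $\A(\delta,m,M)$ into the same three-point pair $(P^*,Q^*)$, which is extremal for all $f$. We look at two standard cases.

\subsection{Relative entropy}
For $f(t)=t\log t$, with natural logarithms, the maximum is
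\[
    \delta\left(\frac{m\log m}{1-m}+\frac{M\log M}{M-1}\right),
\]
the bound of \cite[Theorem 23]{SasonVerdu}. For instance, let $Q$ be uniform on $[0,1]$ and $L(x)=2x$, so that $m=0$, $M=2$ and $\delta=1/4$. The number $2x$ is the combination of $0$, $1$ and $2$ with weights
\[
    (1-2x)_+,\qquad 1-|2x-1|,\qquad (2x-1)_+.
\]
Their averages form $Q^*=(\frac14,\frac12,\frac14)$. Moving mass $\delta$ from the first point to the last gives $P^*=(0,\frac12,\frac12)$. The relative entropy has risen from $\log 2-\frac12$ to the maximum $\frac12\log 2$.

\subsection{The $\chi^2$ divergence}
For $f(t)=(t-1)^2$, the maximum is $\delta(M-m)$, as found in \cite{Binette}. The proof makes only one estimate, \eqref{eq:convex} below. Subtracting its two sides shows that a given pair falls short of the maximum by exactly
\[
    \E\big[(1-L)_+(L-m)+(L-1)_+(M-L)\big].
\]

\section{Proofs}\label{sec:proofs}

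\begin{proof}[Proof of Theorem \ref{thm:main}]
Take any $(P,Q)\in\A(\delta,m,M)$. Since $\E[L-1]=0$ and $\E|L-1|=2\delta$,
\begin{equation}\label{eq:tv}
    \E[(1-L)_+]=\E[(L-1)_+]=\delta.
\end{equation}
If $\delta=0$, then $P=Q$ and both sides of \eqref{eq:main} vanish. Otherwise $m<1<M$, and we put
\[
    u=\frac{(1-L)_+}{1-m},\qquad v=\frac{(L-1)_+}{M-1},\qquad w=1-u-v.
\]
Almost surely, $u$ and $v$ lie in $[0,1]$ and one of them is zero, so $(u,w,v)$ is a probability vector. Also
\[
    um+w+vM = 1-(1-L)_+ +(L-1)_+ = L,
\]
so convexity and $f(1)=0$ give
\begin{equation}\label{eq:convex}
    f(L)\leq u f(m)+v f(M).
\end{equation}

Now average the weights, using \eqref{eq:tv}, and move mass $\delta$ from the first point to the last:
\begin{equation}\label{eq:pair}
\begin{aligned}
    Q^*&=\E[(u,w,v)]=\Big(\frac{\delta}{1-m},\ \E[w],\ \frac{\delta}{M-1}\Big),\\
    P^*&=Q^*+(-\delta,0,\delta)=\Big(\frac{m\delta}{1-m},\ \E[w],\ \frac{M\delta}{M-1}\Big).
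\end{aligned}
\end{equation}
These are probability vectors at distance $\delta$. Their likelihood ratio is $(m,1,M)$ and both end points have positive $Q^*$-mass, so $(P^*,Q^*)\in\A(\delta,m,M)$. The expectation of \eqref{eq:convex} reads
\[
    D_f(P\|Q)\leq \frac{\delta}{1-m}f(m)+\frac{\delta}{M-1}f(M)=D_f(P^*\|Q^*),
\]
which is both the bound and its attainment.
\end{proof}

\begin{remark}
As a function of $L$, the right side of \eqref{eq:convex} is the majorant used in \cite{vanEekelen, Kuhn}. For $f(t)=t\log t$, the same estimate underlies \cite[Theorem 23]{SasonVerdu}. The saving comes from keeping the weights $(u,w,v)$ that prove it, since they also supply the extremal pair and show that it is admissible.
\end{remark}

\begin{proof}[Proof of Corollary \ref{cor:B}]
Let $\delta_0$ denote the right side of \eqref{eq:feasible}. If $\A(\delta,m,M)$ is nonempty, then $\delta>0$ because $m<1$, and
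\[
    0\leq \E[w]=1-\frac{\delta}{1-m}-\frac{\delta}{M-1}=1-\frac{\delta}{\delta_0}.
\]
Conversely, if $0<\delta\leq\delta_0$, the rightmost vectors in \eqref{eq:pair}, with middle entry $1-\delta/\delta_0$, form a member of the class.

The right side of \eqref{eq:main} is proportional to $\delta$. At $\delta=\delta_0$ it equals the right side of \eqref{eq:B}, which is at least $f(1)=0$ by convexity. It is therefore largest at $\delta_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:C}]
Inequality \eqref{eq:convex} holds with any number $t\in[m,M]$ in place of $L$. With $m=0$ and $M>1$, it says that
\[
    f(t)\leq (1-t)_+f(0)+(t-1)_+\frac{f(M)}{M-1},\qquad 0\leq t\leq M.
\]
In particular $f(t)/(t-1)$ is nondecreasing on $(1,\infty)$. Its limit $c\in(-\infty,\infty]$ at infinity is also the limit of $f(M)/M$, and
\[
    f(t)\leq (1-t)_+f(0)+(t-1)_+\,c \qquad\text{for all } t\geq 0.
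\]
Substitute $t=L$ and take expectations. Since \eqref{eq:tv} does not require $L$ to be bounded, $D_f(P\|Q)\leq\delta(f(0)+c)$ throughout $\mathcal{C}(\delta)$.

For the reverse inequality, Corollary \ref{cor:B} shows that $\A(\delta,0,M)$ is nonempty for every finite $M\geq 1/(1-\delta)$. The maximum \eqref{eq:main} over this class tends to $\delta(f(0)+c)$ as $M\to\infty$.
\end{proof}

\end{document}
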